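\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\C}{\mathbb C}
\newcommand{\sodd}{\sum_{k\ \mathrm{odd}}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}

\title{Optimal quadrature for the action of $\varphi$-functions of matrices:\\ the exact error exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the action of a $\varphi$-function of a matrix can be approximated by a linear combination of $N$ actions of the matrix exponential. We consider all matrices with $\nrm{A+\sigma I}\le r$, where $0\le\sigma\le r$. The case $\sigma=0$ is the setting of the error bounds of Croci and Mu\~noz-Matute. We construct a quadrature rule with positive weights and error at most $6e^{-\Phi(N)}$, for an explicit function $\Phi$, as soon as $\Phi(N)\ge2$. We then prove that no rule, even with complex nodes and weights, is better by more than a polynomial factor. Under the sole assumption $\nrm A\le\alpha$, a fixed tolerance requires asymptotically $\alpha/\pi\approx0.318\,\alpha$ nodes, whereas the Gauss--Legendre and Gauss--Lobatto rules require more than $0.558\,\alpha$. For real diagonally dominant matrices with diagonal entries in $[-r,0]$, a tolerance $\varepsilon$ requires asymptotically $\pi^{-1}\sqrt{2r\log(1/\varepsilon)}$ nodes when $1\ll\log(1/\varepsilon)\ll r$.
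\end{abstract}

\section{Introduction}

Exponential integrators \cite{HO} advance a stiff system of differential equations by applying $\varphi$-functions of its linear part to vectors. Discretizations on tensor product grids often make this linear part a Kronecker sum. Its exponential then factors into small matrices and is cheap to apply, but its $\varphi$-functions do not factor. It is therefore natural to approximate them by short sums of exponentials.

Croci and Mu\~noz-Matute \cite{CM} do so by applying Gauss--Legendre or Clenshaw--Curtis quadrature to the integral that defines $\varphi_p$. Their main result \cite[Theorem 3.2]{CM} bounds the error in terms of $\nrm A$ and shows that convergence is supergeometric. Caliari, Cassini and Zivcovich \cite{CCZ} use Gauss--Lobatto quadrature. They bound the error in the $2$-norm by evaluating the remainder numerically on a rectangle that contains the numerical range. Gauss--Legendre quadrature has since been adopted in low-rank solvers \cite{CK}. These works all start from a classical rule, and they leave open how much a different rule could gain.

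There are reasons to expect a gain. Gaussian quadrature has the optimal rate for functions bounded in an ellipse \cite{Ba}, but on other domains conformally transplanted rules can save a factor $\pi/2$ in the number of nodes \cite{HT}. Koyama \cite{Ko} optimizes such a transplantation for exponential sums on a half-line. Potential theory has been used to design formulas in weighted Hardy spaces \cite{TOS}, and prolate rules handle purely imaginary exponents \cite{OR}. For the related problem of approximating Gaussian mixtures, Ma, Wu and Yang \cite{MWY} find the necessary number of terms up to constant factors. To our knowledge, the optimal exponent for $\varphi$-functions on a ball of matrices has not been determined.

Our contributions are the following.
\begin{itemize}
\item We construct a positive quadrature rule and prove an explicit \emph{a priori} bound for it. Under the hypothesis of \cite{CM}, the exponent of our bound improves on theirs by at least $\nrm A/2$, and convergence begins with $43\%$ fewer nodes when $\nrm A$ is large.
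\item We prove a lower bound with the same exponent for every quadrature rule. We also show that the Gauss--Legendre and Gauss--Lobatto rules do not attain this exponent, so the gain could not have come from a finer analysis of those rules.
\item We obtain both bounds for a family of shifted balls. For diagonally dominant matrices, symmetric or not, the optimal number of nodes grows like $\sqrt{\nrm A}$, and we identify the constant. Square-root growth is familiar from Krylov methods for Hermitian matrices \cite{HL}.
\end{itemize}

Section \ref{s:back} fixes the notation and recalls the known bound. Section \ref{s:new} contains the new rule, the upper and lower bounds, and their combination with scaling and squaring. Section \ref{s:num} evaluates the bounds for a model problem, and Section \ref{s:conc} concludes.

\section{Background}\label{s:back}

\subsection{$\varphi$-functions and quadrature rules}
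For an integer $p\ge0$, a square matrix $A$ and a vector $b$, we consider
\begin{equation}\label{e:rule}
I_{p+1}=\varphi_{p+1}(A)b=\int_0^1\omega_p(t)\,e^{tA}b\,dt,\qquad
\omega_p(t)=\frac{(1-t)^p}{p!},\qquad
\hat I_{p+1}=\sum_{i=1}^Nw_i\,e^{t_iA}b .
\end{equation}
In the notation of \cite{CM}, $N=n+1$ and $t=1-\theta$. Let $E_\rho$ be the Bernstein ellipse with parameter $\rho=e^\eta>1$. For $N\ge3$, the Gauss--Legendre rule on $[0,1]$ integrates an entire function $f$ with error at most
\begin{equation}\label{e:tref}
\frac{72}{35}\,\frac{e^{-2N\eta}}{1-e^{-2\eta}}\,\sup\{|f(t)|:2t-1\in E_\rho\},
\end{equation}
see \cite[Theorem 19.3]{Tr} and \cite[Theorem 3.1]{CM}. The Gaussian bound of \cite[Theorem 3.2]{CM} is the minimum over $\eta>0$ of the resulting estimate
\begin{equation}\label{e:CM}
\nrm{I_{p+1}-\hat I_{p+1}}\le\frac{72}{35}\,\frac{\cosh^{2p}(\eta/2)}{p!\,(1-e^{-2\eta})}
\exp\Bigl(\tfrac12\nrm A(1+\cosh\eta)-2N\eta\Bigr)\nrm b .
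\end{equation}
Their Clenshaw--Curtis bound is the same with about $N$ in place of $2N$.

\subsection{Classes of matrices}
Throughout, $r>0$ and $0\le\sigma\le r$. We write $\cA(\sigma,r)$ for the set of square matrices, of any size, with $\nrm{A+\sigma I}\le r$. Two cases are of particular interest.
\begin{itemize}
\item The class $\cA(0,\alpha)$ expresses the only assumption made in \cite{CM}, namely $\nrm A\le\alpha$.
\item The class $\cA(r,r)$ contains every real matrix with $-r\le a_{ii}\le-\sum_{j\ne i}|a_{ij}|$ for all $i$. Examples are the standard difference matrices for diffusion and for upwind advection.
\end{itemize}
If $A^x\in\cA(\sigma_x,r_x)$ and $A^y\in\cA(\sigma_y,r_y)$, then $A^x\oplus A^y\in\cA(\sigma_x+\sigma_y,r_x+r_y)$. The parameters of a Kronecker sum can thus be read off its terms. Every $A\in\cA(\sigma,r)$ satisfies $\nrm{e^{tA}}\le e^{r|t|-\sigma\Re t}$ for complex $t$. With $t=x^2$ this reads
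\begin{equation}\label{e:Q}
\nrm{e^{x^2A}}\le e^{Q(x)},\qquad Q(x)=r|x|^2-\sigma\Re(x^2)\ge0 .
\end{equation}

The \emph{worst-case error} of a rule is the supremum of $\nrm{I_{p+1}-\hat I_{p+1}}$ over $A\in\cA(\sigma,r)$ and $\nrm b\le1$. We denote by $e_p(N)$ its infimum over all nodes $t_1,\dots,t_N\in\C$ and all weights $w_1,\dots,w_N\in\C$.

\section{New quadrature rule}\label{s:new}

Our results are expressed through the functions
\begin{equation}\label{e:Phi}
\Lambda(\eta)=\frac12\Biggl(\,\sodd\frac1{r\cosh k\eta-\sigma}\Biggr)^{-1},\qquad
\Phi(N)=\sup_{\eta>0}\bigl\{2N\eta-\Lambda(\eta)\bigr\},
\end{equation}
where the sum runs over $k=1,3,5,\dots$. Put $D_k=r\cosh k\eta-\sigma$. Using $D_k\ge rk^2(\cosh\eta-1)$ on one side and keeping only $k=1$ on the other, we get
\begin{equation}\label{e:Lbounds}
\frac{4r}{\pi^2}(\cosh\eta-1)\le\Lambda(\eta)<\frac12(r\cosh\eta-\sigma).
\end{equation}

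\subsection{Construction of the nodes and weights}
The estimate \eqref{e:CM} pays for the \emph{maximum} of the growth exponent of the integrand on an ellipse. Our rule pays only for its \emph{mean} on a contour, and we choose the contour that minimizes this mean. Fix $\eta>0$ and define
\begin{equation}\label{e:X}
X(\zeta)=\sodd c_k\cos k\zeta,\qquad c_k=\frac{2\Lambda(\eta)}{D_k},\qquad \zeta=\xi+is,\quad |s|<\eta .
\end{equation}
The coefficients are positive and sum to $1$. The function $X$ is holomorphic, even, and real on the real axis, and $X(\zeta+\pi)=-X(\zeta)$.

\begin{lemma}\label{l:map}
\begin{enumerate}[label=(\alph*)]
\item $\Re X'(\xi+is)<0$ for $0<\xi<\pi$ and $|s|<\eta$.
\item On the line $s=\eta/2$, the mean of $Q(X)$ is $\Lambda(\eta)$ and the mean of $|X|^2$ is at most $\frac12\cosh\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $T_s$ be the operator on $L^2(0,\pi)$ that multiplies $\sin k\xi$ by $\cosh ks/\cosh k\eta$, for all $k\ge1$. It solves the Dirichlet problem on $(0,\pi)\times(-\eta,\eta)$, with the given datum on both horizontal sides and zero on the vertical sides, and returns the solution at height $s$. By the maximum principle it preserves nonnegativity. So does $r^{-1}\sum_{j\ge0}(\sigma/r)^jT_sT_0^j$, which converges because $\lVert T_0\rVert<1$. The multipliers of this operator are $\cosh ks/D_k$, and its continuous kernel therefore satisfies
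\[
\sum_{k\ge1}\frac{\cosh ks}{D_k}\sin k\xi\,\sin k\xi'\ge0,\qquad \xi,\xi'\in[0,\pi].
\]
Adding the same inequality at $\pi-\xi'$ removes the even terms. Dividing by $\xi'$ and letting $\xi'\to0$ gives $-\Re X'=\sodd kc_k\cosh ks\,\sin k\xi\ge0$. This harmonic function is not identically zero, so it is positive in the open rectangle.

(b) By orthogonality, the means of $|X|^2$ and $X^2$ are $\frac12\sum c_k^2\cosh k\eta$ and $\frac12\sum c_k^2$. Hence the mean of $Q(X)$ is $\frac12\sum c_k^2D_k=\Lambda(\eta)$. Since $\sigma\ge0$, the sequence $c_k\cosh k\eta$ is nonincreasing, so $\sum c_k^2\cosh k\eta\le c_1\cosh\eta\le\cosh\eta$.
\end{proof}

In particular, $t=X(\xi)^2$ is a homeomorphism of $[0,\pi/2]$ onto $[0,1]$, and we use it to regard functions of $\xi$ as functions of $t$. The rule is given in Algorithm \ref{a:rule}. It is a Gaussian rule for a Chebyshev system in the sense of \cite{KS}. That its steps are well defined is shown in the proof of Theorem \ref{t:main}.

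\begin{algorithm}[h!]
\caption{Nodes and weights for $\varphi_{p+1}(A)b$ with $A\in\cA(\sigma,r)$.}\label{a:rule}
\textbf{Input:} $N$, $p$, $\sigma$, $r$, and a number $\eta>0$ as in Theorem \ref{t:main}.
\begin{enumerate}[label=\arabic*)]
\item Set $\omega=\omega_p$ and $W(\xi)=Q(X(\xi+i\eta/2))$.
\item Expand $W(\xi)=\sum_{j\ge0}W_j\cos2j\xi$ and set
\[
\Theta(\zeta)=4N\zeta+\sum_{j\ge1}\frac{W_j}{\sinh j\eta}\sin2j\zeta .
\]
Find the zeros $\xi_1,\dots,\xi_{2N}$ of $\cos\Theta$ in $(0,\pi/2)$.
\item Let $\Psi$ be the conformal map of $E_\rho$, $\rho=e^\eta$, onto the unit disc with $\Psi(0)=0$ and $\Psi'(0)>0$. On $[0,\pi/2]$ set
\[
u=\Psi(\cos2\xi),\qquad y=\frac u{1+u^2},\qquad
h=\frac{1-u^2}{1+u^2}\,\Biggl|\frac{\cos\Theta}{\prod_{j=1}^{2N}(y-y(\xi_j))}\Biggr| .
\]
\item Compute the $N$-point Gaussian rule for the image under $y$ of the measure $h\,\omega\,dt$ on $[0,1]$. Write its nodes as $y(t_i)$ and its weights as $h(t_i)w_i$.
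\end{enumerate}
\textbf{Output:} The nodes $t_i$ and the weights $w_i$.

\smallskip
\textbf{Shared-node version:} In step 1 take $\omega=1$ and add $p\log(1+|X(\xi+i\eta/2)|^2)$ to $W$. For $j=0,\dots,p$, approximate $I_{j+1}$ with the nodes $t_i$ and the weights $w_i\,\omega_j(t_i)$.
\end{algorithm}

\subsection{Error bounds}
The lower bound uses the one-dimensional case of the Ohsawa--Takegoshi extension theorem. We write $d^2x$ for area measure.

\begin{theorem}[\cite{OT}, see also \cite{GZ}]\label{t:OT}
There is an absolute constant $C_0$ with the following property. If $\psi$ is subharmonic on $\C$ and $\psi(x_0)>-\infty$, then some entire function $H$ satisfies $H(x_0)=1$ and
\[
\int_\C\frac{|H(x)|^2e^{-\psi(x)}}{(1+|x-x_0|^2)^2}\,d^2x\le C_0\,e^{-\psi(x_0)} .
\]
\end{theorem}

Our main result and its consequences are as follows.

\begin{theorem}\label{t:main}
Let $N\ge1$ and $p\ge0$ be integers.
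\begin{enumerate}[label=(\roman*)]
\item If $L=2N\eta-\Lambda(\eta)\ge1$, then Algorithm \ref{a:rule} yields nodes in $(0,1)$ and positive weights such that, for all $A\in\cA(\sigma,r)$ and all $b$,
\[
\nrm{I_{p+1}-\hat I_{p+1}}\le\frac{2\,\nrm b}{(p+1)!\,(\sinh L-1)} .
\]
In particular,
\begin{equation}\label{e:upper}
e_p(N)\le\frac{6}{(p+1)!}\,e^{-\Phi(N)}\qquad\text{whenever }\Phi(N)\ge2 .
\end{equation}
\item If $L=2N\eta-\Lambda(\eta)-p\log(1+\frac12\cosh\eta)\ge1$, then the shared-node version satisfies
\[
\nrm{I_{j+1}-\hat I_{j+1}}\le\frac{2\,\nrm b}{j!\,(\sinh L-1)},\qquad j=0,\dots,p .
\]
\item There is an absolute constant $C$ such that, with $L=\max\{1,\Phi(N+1)\}$,
\begin{equation}\label{e:lower}
e_p(N)\ge\frac{e^{-L}}{p!\,\bigl(C(1+r+L)\bigr)^{4p+9}} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:main}
Fix $p$. For $0<\varepsilon\le1$, let $\lambda=\log(1/\varepsilon)$ and let $N(\varepsilon)$ be the least $N$ with $e_p(N)\le\varepsilon$.
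\begin{enumerate}[label=(\alph*)]
\item Uniformly over $r\ge1$, $0\le\sigma\le r$ and all $N$ with $\Phi(N)\ge2$,
\[
\log e_p(N)=-\Phi(N)+O\bigl(\log(N+r)\bigr).
\]
\item On $\cA(0,\alpha)$ we have $N(\varepsilon)\sim\alpha/\pi$ as $\alpha\to\infty$ with $\lambda=o(\alpha)$. This includes every fixed $\varepsilon$.
\item On $\cA(r,r)$ we have $N(\varepsilon)\sim\sqrt{2r\lambda}/\pi$ as $\lambda\to\infty$ with $\lambda=o(r)$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{t:main}(i) and (ii)]
In both versions of the algorithm, $W$ is nonnegative, real-analytic, even and $\pi$-periodic. By Lemma \ref{l:map}(b), its mean $W_0$ equals $\Lambda(\eta)$ in the first version. By the same lemma and Jensen's inequality, $W_0\le\Lambda(\eta)+p\log(1+\frac12\cosh\eta)$ in the second. The claimed bounds decrease with $L$, so we may take $L=2N\eta-W_0\ge1$.

Call an entire function $f$ \emph{admissible} if $|f(X(\xi+i\eta/2)^2)|\le e^{W(\xi)}$ for all real $\xi$. Let $\nrm b\le1$. By \eqref{e:Q}, the entries of $e^{tA}b$ are admissible. In the second version, so are the entries of $(1-t)^je^{tA}b$ for $j\le p$. It thus suffices to show that every admissible $f$ satisfies
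\begin{equation}\label{e:goal}
|Rf|\le\frac{2m_0}{\sinh L-1},\qquad\text{where}\quad
Rf=\int_0^1\omega f\,dt-\sum_{i=1}^Nw_if(t_i),\quad m_0=\int_0^1\omega\,dt .
\end{equation}

We first locate the zeros of $\cos\Theta$. Since $W$ is analytic, $\Theta$ is holomorphic near the closed strip $|s|\le\eta/2$. It is odd, it is real on the real axis, and
\[
\Im\Theta(\xi+i\eta/2)=L+W(\xi)>0 .
\]
The periodic harmonic function $\Im\Theta$ is therefore positive for $0<s\le\eta/2$, and $\Theta'>0$ on the real axis by Hopf's lemma. Hence all zeros of $\cos\Theta$ in the strip are real and simple. As $\Theta(0)=0$ and $\Theta(\pi/2)=2N\pi$, exactly $2N$ of them lie in $(0,\pi/2)$. The function $y$ is real and strictly monotone on $[0,\pi/2]$, with nonzero derivative in the interior. So the quotient in the definition of $h$ extends to a continuous function without zeros, and $h>0$. Step 4 consequently gives $t_i\in(0,1)$ and $w_i>0$, and
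\begin{equation}\label{e:exact}
R\bigl(h\,q(y)\bigr)=0\qquad\text{for every polynomial $q$ of degree less than }2N .
\end{equation}

We next approximate an admissible $f$ by such a function. An even $\pi$-periodic holomorphic function on the strip is a holomorphic function of $\cos2\zeta\in E_\rho$, and hence of $u=\Psi(\cos2\zeta)$. Thus $m=f(X^2)/\cos\Theta$ is a meromorphic function of $u$ on the closed unit disc. Its poles are at most simple and lie among the real points $u_j=u(\xi_j)$. On the line $s=\eta/2$, which covers the unit circle, we have
\[
|\cos\Theta|\ge\sinh(L+W)\ge e^W\sinh L .
\]
Therefore $|m|\le\delta:=1/\sinh L<1$ on the circle. For real $u\in(-1,1)$ different from all $u_j$, the residue theorem gives
\begin{equation}\label{e:poisson}
\frac1{2\pi i}\oint_{|z|=1}\frac{(1-u^2)\,m(z)}{(z-u)(1-uz)}\,dz
=m(u)+\sum_{j=1}^{2N}\frac{(1-u^2)\operatorname{Res}(m,u_j)}{(u_j-u)(1-uu_j)} .
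\end{equation}
The left-hand side is the Poisson integral of $m$, so its modulus is at most $\delta$. Moreover,
\[
(u_j-u)(1-uu_j)=(1+u^2)(1+u_j^2)\,(y(\xi_j)-y).
\]
After multiplication by $\cos\Theta$, the sum in \eqref{e:poisson} thus takes the form $-h\,q(y)$ with $\deg q<2N$. Since $|\cos\Theta|\le1$ on the real axis, we obtain $|f-h\,q(y)|\le\delta$ on $[0,1]$.

Together with \eqref{e:exact}, this gives $|Rf|\le\delta\,(m_0+\sum w_i)$. The constant $f=1$ is admissible because $W\ge0$, and for it the last inequality implies $m_0+\sum w_i\le2m_0/(1-\delta)$. This proves \eqref{e:goal}. Finally, by \eqref{e:Lbounds} a positive supremum in \eqref{e:Phi} is attained, and $2/(\sinh L-1)\le6e^{-L}$ for $L\ge2$. This proves \eqref{e:upper}.
\end{proof}

The lower bound needs two lemmas. The first reduces it to the construction of a function that vanishes at the nodes.

\begin{lemma}\label{l:fool}
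Let $f(t)=e^{-\sigma t}\sum_{k\ge0}a_k(rt)^k/k!$ with $|a_k|\le B$ for all $k$. If $f$ vanishes at all nodes of a rule, then the worst-case error of that rule is at least $B^{-1}\bigl|\int_0^1\omega_pf\,dt\bigr|$.
\end{lemma}

\begin{proof}
Let $R$ be the remainder of the rule for the weight $\omega_p$, and let $f_k(t)=e^{-\sigma t}(rt)^k/k!$. Take $A=-\sigma I+rS$, where $S$ is the $n\times n$ upper shift matrix. Then $A\in\cA(\sigma,r)$, and the first row of $e^{tA}$ is $(f_0,\dots,f_{n-1})$. With $b=B^{-1}(a_0,\dots,a_{n-1})^T$, the first entry of the error is $B^{-1}R\bigl(\sum_{k<n}a_kf_k\bigr)$. As $n\to\infty$, this tends to $B^{-1}Rf=B^{-1}\int_0^1\omega_pf\,dt$.
\end{proof}

The second lemma shows that the map $X$ solves an obstacle problem, of the kind met in the theory of quadrature domains \cite{Sa}. This is the reason why the two exponents agree. Let $J=[-1,1]$ and $U^\mu(x)=\int\log|x-x'|\,d\mu(x')$.

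\begin{lemma}\label{l:obstacle}
Let $M>0$ be a real number with $L=\Phi(M)>0$. There are a continuous subharmonic function $U$ on $\C$ and a positive measure $\mu$ on $J$ of mass $4M$ such that $U\le Q$ on $\C$, $U=-L$ on $J$, and $U-U^\mu$ is continuous and subharmonic on $\C$.
\end{lemma}

\begin{proof}
Let $\eta$ attain the supremum that defines $\Phi(M)$. Then $\Lambda'(\eta)=2M$ and $L=2M\eta-\Lambda(\eta)$.

\emph{Step 1: the domain.} Put $Y(\xi,s)=-\Im X(\xi+is)$. This function is odd in $s$, and $\partial_sY=-\Re X'>0$ for $0<\xi<\pi$ and $|s|<\eta$. Consider a rectangle $[0,\pi]\times[0,s_0]$ with $0<s_0<\eta$. A difference quotient of $X$ is a mean of $X'$ along a segment. By Lemma \ref{l:map}(a), it has negative real part unless the segment lies in a vertical side. On those sides $X=\pm\sum c_k\cosh ks$ is real and strictly monotone. Hence $X$ is injective on the rectangle.

The bottom side is mapped onto $J$, and the vertical sides onto adjacent real intervals. On the top side, $\Re X$ is strictly decreasing, and $\Im X<0$ except at the ends. The image of the rectangle is therefore the region between the real axis and a graph below it. Take $s_0=\eta/2$, add the mirror image of this region, and call the interior of the union $\Omega$. Then $X$ maps the cylinder $\{0<s<\eta/2\}/2\pi\mathbb Z$ conformally onto $\Omega\setminus J$. Since $X$ is also injective on a taller cylinder, $\partial\Omega$ is an analytic curve.

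\emph{Step 2: the potential.} For $0<s<\eta$ define
\begin{align*}
Z(\zeta)=2rX(\zeta-i\eta)-2\sigma X(\zeta)
&=\sodd c_k\bigl[(re^{k\eta}-\sigma)e^{ik\zeta}+(re^{-k\eta}-\sigma)e^{-ik\zeta}\bigr]\\
&=\frac{2i\Lambda(\eta)}{\sin\zeta}-2i\sodd c_k(re^{-k\eta}-\sigma)\sin k\zeta .
\end{align*}
The last equality uses $c_kD_k=2\Lambda(\eta)$ and $\sodd e^{ik\zeta}=i/(2\sin\zeta)$. Since $X'$ vanishes on $\pi\mathbb Z$, the second line shows that $iZX'$ extends to a periodic holomorphic function on $|s|<\eta$ that is real on the real axis. By the first line, its constant Fourier coefficient is
\[
r\sodd kc_k^2\sinh k\eta=2\Lambda'(\eta)=4M .
\]
Let $\Theta$ now denote the primitive of $iZX'$ with $\Theta(0)=0$. Then $\Im\Theta$ is periodic, vanishes on the real axis, and has mean $4Ms$ at height $s$. Define
\[
U(X(\zeta))=\Im\Theta(\zeta)-L\quad\text{for }0\le s<\eta/2,\qquad U=Q\quad\text{outside }\Omega .
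\]
In $\Omega$, the function $U$ is continuous, equals $-L$ on $J$, and is harmonic off $J$. It is symmetric about the real axis because $\Theta$ is odd. With $\partial$ the Wirtinger derivative in $x=x_1+ix_2=X(\zeta)$, we have
\begin{equation}\label{e:grad}
2\partial U=Z(\zeta),\qquad 2\partial Q=2r\bar x-2\sigma x,\qquad
2\partial(Q-U)=2r\bigl(\overline{X(\zeta)}-X(\zeta-i\eta)\bigr).
\end{equation}
On the line $s=\eta/2$ we have $\zeta-i\eta=\bar\zeta$, so the last expression vanishes. Hence $Q(X)-\Im\Theta+L$ is constant on that line. Its mean is $\Lambda(\eta)-2M\eta+L=0$. It follows that $U$ is $C^1$ across $\partial\Omega$.

\emph{Step 3: the inequalities.} In the lower half of $\Omega$, where $0<\xi<\pi$ and $0<s<\eta/2$, formula \eqref{e:grad} gives
\[
\frac{\partial(Q-U)}{\partial x_2}=2r\bigl(Y(\xi,\eta-s)-Y(\xi,s)\bigr)>0 .
\]
Integrating upwards from the graph, on which $Q=U$, and using symmetry, we get $U\le Q$ everywhere.

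Since $U$ is $C^1$ across $\partial\Omega$, its distributional Laplacian on $\C\setminus J$ is $4r$ outside $\Omega$ and $0$ inside. Next, $\Im\Theta=L+Q(X)>0$ on the line $s=\eta/2$, so $U\ge-L$ in $\Omega$ by the maximum principle. The sub-mean-value inequality therefore holds at the points of $J$ as well, and $U$ is subharmonic on $\C$.

Let $\mu$ be the restriction of $\Delta U/2\pi$ to $J$. Flux is conformally invariant, so the mass of $\mu$ is $\frac1{2\pi}\int_0^{2\pi}\partial_s\Im\Theta\,d\xi=4M$. By the Riesz decomposition, $U-U^\mu$ is harmonic in $\Omega$. It is also continuous and subharmonic off $J$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(iii)]
The function $\Phi$ is finite, convex, nondecreasing and unbounded on $(0,\infty)$. Hence $\Phi(M)=L$ for some real $M\ge N+1$. Take $U$ and $\mu$ from Lemma \ref{l:obstacle}. Given nodes $t_1,\dots,t_N\in\C$, put
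\[
q(x)=\prod_{i=1}^N(x^2-t_i),\qquad v(x)=2\log|q(x)|+2\log(1+|x|^2)-U^\mu(x).
\]
The function $v$ is upper semicontinuous on $\C$ and subharmonic off $J$. It is bounded above at infinity because $4N+4\le4M$. By the maximum principle, it attains its maximum over $\C$ at a point $x_0\in J$, and $q(x_0)\ne0$.

Apply Theorem \ref{t:OT} with $\psi=U-U^\mu$ and set $g=qH/q(x_0)$, so that $g(x_0)=1$. From $v\le v(x_0)$ and $1+|x-x_0|^2\le3(1+|x|^2)$ we obtain
\[
|g|^2e^{-U}\le\frac{4\,e^{-U^\mu(x_0)}|H|^2e^{-\psi}}{(1+|x|^2)^2}
\le\frac{36\,e^{-U^\mu(x_0)}|H|^2e^{-\psi}}{(1+|x-x_0|^2)^2}.
\]
Since $U(x_0)=-L$, integration gives
\begin{equation}\label{e:g}
\int_\C|g|^2e^{-U}\,d^2x\le36\,C_0\,e^{L}.
\end{equation}
Write $g^*(x)=\overline{g(\bar x)}$ and define an entire function $f$ by
\[
f(x^2)=g(x)g^*(x)+g(-x)g^*(-x).
\]
It vanishes at every node, and $f(x^2)\ge|g(x)|^2$ for real $x$.

We first bound the coefficients $a_k$ of $f$ in Lemma \ref{l:fool}. We use Cauchy's inequality on each circle about the origin, together with $\int|x|^{2k}e^{-r|x|^2}d^2x=\pi k!/r^{k+1}$. We then use the Cauchy--Schwarz inequality, the symmetries of $Q$, the inequality $U\le Q$ and \eqref{e:g}. This yields
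\begin{equation}\label{e:ak}
\frac\pi r|a_k|\le\int_\C|f(x^2)|e^{-Q}\,d^2x\le2\int_\C|g|^2e^{-Q}\,d^2x\le72\,C_0\,e^L .
\end{equation}

It remains to bound the integral of $f$ from below. Let $G$ be the Green function of $\C\setminus J$ with pole at infinity, so that $2\cosh G=|x-1|+|x+1|$. Put $K=1+L+5r$. On the ellipse $G=1$ we have $U\le Q\le2r\cosh^21\le5r$. By the maximum principle, $U+L\le KG$ inside this ellipse. Within distance $\delta=1/(2K^2)$ of $J$ we have $G\le\sqrt{2\delta}=1/K$, and hence $U\le1-L$.

By \eqref{e:g}, the integral of $|g|^2$ over this neighbourhood of $J$ is at most $36eC_0$. Cauchy's inequality then gives $|g'|\le C_1K^4$ on $J$, with $C_1\ge1$ an absolute constant. So $|g|\ge\frac12$ on a subinterval of $J$ of length $\tau=1/(2C_1K^4)$. At least half of this subinterval lies at distance $\tau/8$ or more from $\{-1,0,1\}$. Consequently
\[
p!\int_0^1\omega_pf\,dt=\int_{-1}^1(1-x^2)^p\,|x|\,f(x^2)\,dx\ge\Bigl(\frac\tau8\Bigr)^{p+2}.
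\]
Combining this with \eqref{e:ak} and Lemma \ref{l:fool} proves \eqref{e:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:main}]
For (a), let $\eta$ attain $\Phi(N+1)$. Then $\Lambda(\eta)\le2(N+1)\eta$, so $\eta=O(\log(N+1))$ by \eqref{e:Lbounds}. We also have $\Phi(N+1)\le\Phi(N)+2\eta$ and $\Phi(N+1)\le2(N+1)\eta$. The claim now follows from \eqref{e:upper} and \eqref{e:lower}.

For the upper bounds in (b) and (c), Theorem \ref{t:main}(i) gives
\[
N(\varepsilon)\le1+\frac{\lambda+2+\Lambda(\eta)}{2\eta}\qquad\text{for all }\eta>0 .
\]
In (b), the Riemann sum $2\eta\sodd1/\cosh k\eta$ tends to $\pi/2$ as $\eta\to0$, so $\Lambda(\eta)/(2\eta\alpha)\to1/\pi$. It suffices to let $\alpha\to\infty$ and then $\eta\to0$. In (c), dominated convergence gives $\eta^2\sodd1/(\cosh k\eta-1)\to\pi^2/4$, so $\Lambda(\eta)\sim2r\eta^2/\pi^2$. It suffices to take $\eta=\pi\sqrt{\lambda/(2r)}$.

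For the lower bounds we must avoid the polynomial factor in \eqref{e:lower}. We use sums of squares of trigonometric polynomials, in the spirit of \cite{KV,MWY}. Fix $0<\delta<\frac12$ and put
\[
\kappa(t)=\sqrt{1-t},\quad n=\Bigl\lfloor\frac{(1-2\delta)\alpha}\pi\Bigr\rfloor\quad\text{in (b)},\qquad
\kappa(t)=\sqrt t,\quad n=\Bigl\lfloor\frac{(1-\delta)\sqrt{2r\lambda}}\pi\Bigr\rfloor\quad\text{in (c)}.
\]
Consider any rule with $N\le(1-\delta)n$ nodes. In the complex span of $\cos\pi j\kappa$, $0\le j<n$, the functions that vanish at all $\kappa(t_i)$ form a subspace of dimension at least $\delta n$. Let $(g_j)$ be an $L^2(0,1)$-orthonormal basis of this subspace, and let $P=\frac1{2n}\sum g_jg_j^*$. Then $\int_0^1P\,d\kappa\ge\delta/2$. Completing the basis to one of the whole span shows that $0\le P\le1$ on the real line. Since $P$ has exponential type at most $2\pi n$, it follows that $|P(\kappa)|\le e^{2\pi n|\Im\kappa|}$.

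As $P$ is even, $F(t)=P(\kappa(t))$ is entire. It vanishes at the nodes and is nonnegative on $[0,1]$. Moreover, $P\ge\delta/4$ on a subset of $[\delta/16,1-\delta/16]$ of measure at least $\delta/8$. Hence $\int_{t_0}^1\omega_pF\,dt\ge c$, where $t_0>0$ and $c>0$ depend only on $\delta$ and $p$.

In (b), we have $|t|^2=(1-|\kappa|^2)^2+4(\Im\kappa)^2$, so $2|\Im\kappa|\le|t|$. Thus $f=e^{\delta\alpha t}F$ satisfies $|f(t)|\le e^{(1-\delta)\alpha|t|}$. Cauchy's inequality on $|t|=k/\alpha$ gives $|a_k|\le e\sqrt k\,e^{-\delta k}$ for $k\ge1$, and $|a_0|\le1$. By Lemma \ref{l:fool}, the worst-case error is at least a constant times $e^{\delta\alpha t_0}$, which exceeds $1$ for large $\alpha$.

In (c), the inequality of arithmetic and geometric means gives
\[
2\pi n|\Im\kappa|\le(1-\delta)\bigl(\lambda+2r(\Im\kappa)^2\bigr)=(1-\delta)\bigl(\lambda+r|t|-r\Re t\bigr).
\]
We take $f=F$. Then $|a_0|\le1$, and for $k\ge1$ Cauchy's formula on $|t|=k/r$ yields
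\[
|a_k|\le e^{(1-\delta)\lambda}\,\frac{e\sqrt k}{2\pi}\int_{-\pi}^\pi e^{-\delta k(1-\cos\vartheta)}\,d\vartheta\le C_\delta\,e^{(1-\delta)\lambda}.
\]
By Lemma \ref{l:fool}, the worst-case error is at least a constant times $\varepsilon^{1-\delta}$, which exceeds $\varepsilon$ for large $\lambda$. In both cases $N(\varepsilon)>(1-\delta)n$ eventually, and $\delta$ was arbitrary.
\end{proof}

\begin{remark}
For $\sigma=0$ and $r=\nrm A$, the exponent $\frac12\nrm A(1+\cosh\eta)$ in \eqref{e:CM} is replaced by $\Lambda(\eta)<\frac12\nrm A\cosh\eta$. Wherever \eqref{e:upper} applies, it is therefore at most $3e^{-\nrm A/2}$ times the bound of \cite{CM}.
\end{remark}

\begin{remark}
Parts (i) and (ii) of Theorem \ref{t:main} hold in any vector norm, with the class defined by the induced matrix norm. One only has to replace the entries of $e^{tA}b$ by its values under functionals of norm one.
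\end{remark}

\subsection{Comparison with classical Gaussian rules}
We now show that the gap between \eqref{e:CM} and \eqref{e:upper} is caused by the classical rules themselves. Set
\[
\Gamma(\eta)=\begin{cases}\frac r2(\cosh\eta+1),&\sigma=0,\\ r(\cosh\eta-1),&\sigma=r,\end{cases}
\qquad \Phi_G(N)=\sup_{\eta>0}\{2N\eta-\Gamma(\eta)\}.
\]

\begin{proposition}\label{p:gauss}
Let $\sigma\in\{0,r\}$, $p=0$ and $N\ge3$. The worst-case error $e_G$ of the $N$-point Gauss--Legendre rule satisfies
\[
\frac{e^{-\Phi_G(N+1)}}{4r^2}\le e_G\le\inf_{\eta>0}\frac{72}{35}\,\frac{e^{\Gamma(\eta)-2N\eta}}{1-e^{-2\eta}} .
\]
The lower bound, divided by $N^2$, also holds for the Gauss--Lobatto rule.
\end{proposition}

\begin{proof}
On the ellipse $2t-1=\cosh(\eta+i\vartheta)$ we have $2|t|=\cosh\eta+\cos\vartheta$ and $2\Re t=1+\cosh\eta\cos\vartheta$. The maximum of $r|t|-\sigma\Re t$ there is $\Gamma(\eta)$, so the upper bound follows from \eqref{e:tref}.

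For the lower bound, let $E(z)=\varphi_1(z)-\sum w_ie^{t_iz}$, and let $P_N$ be the Legendre polynomial. For $s>1$,
\begin{equation}\label{e:laplace}
\int_0^\infty zE(z)e^{-sz}\,dz=\frac1{s(s-1)}-\sum_{i=1}^N\frac{w_i}{(s-t_i)^2}=\frac1{s(s-1)P_N(2s-1)^2}.
\end{equation}
Indeed, $E(z)=O(z^{2N})$ at $0$, so the middle expression is $O(s^{-2N-2})$ at infinity. Its numerator is thus constant, and the residue at $s=1$ determines it.

By \eqref{e:laplace}, $D(z)=s(s-1)P_N(2s-1)^2\,zE(z)e^{-sz}$ is the density of a sum of independent exponential random variables, and so it is log-concave. Given $z>0$, choose $s$ so that the mean $\frac1s+\frac1{s-1}+\sum\frac2{s-t_i}$ equals $z$. The exponential law has the largest entropy among laws on $(0,\infty)$ with a given mean. With Jensen's inequality, this gives
\[
\log D(z)\ge\int_0^\infty D\log D\ge-\log(ez).
\]
Write $2s-1=\cosh\eta$. Then $s(s-1)\le e^{2\eta}/16$ and $P_N(\cosh\eta)\le e^{N\eta}$, whence
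\[
E(z)\ge z^{-2}\exp\bigl(\tfrac z2(1+\cosh\eta)-2(N+1)\eta\bigr).
\]
For $\sigma=0$ take the $1\times1$ matrix $A=r$. For $\sigma=r$ take $A=-2r$ and use $E(-z)=e^{-z}E(z)$, which follows from the symmetry of the rule.

The Lobatto rule has $E(z)=O(z^{2N-2})$ and endpoint weights $1/(N(N-1))$. The same reasoning identifies the transform as $-1/[N(N-1)s^2(s-1)^2\Pi(2s-1)^2]$, where $\Pi=P'_{N-1}/P'_{N-1}(1)$. Since $|\Pi|\le1$ on $[-1,1]$, we have $\Pi(\cosh\eta)\le e^{(N-2)\eta}$, and the argument applies to $-E$.
\end{proof}

On $\cA(0,\alpha)$, the Gauss--Legendre error changes from exponentially large to exponentially small at
\[
\frac N\alpha=\min_{\eta>0}\frac{1+\cosh\eta}{4\eta}=0.5583\ldots,
\]
and the Lobatto error is also exponentially large below this ratio. The optimal threshold is $1/\pi=0.3183\ldots$. On $\cA(r,r)$ with $1\ll\log r\ll\lambda\ll r$, Proposition \ref{p:gauss} shows that the Gauss--Legendre rule needs asymptotically $\sqrt{r\lambda/2}$ nodes. This is $\pi/2$ times the optimal number, the same factor as in \cite{HT}.

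\subsection{Combination with scaling and modified squaring}
The methods of \cite{CM,CCZ} apply quadrature to $2^{-l}A$ and then use $l$ times the identity \cite{SW}
\begin{equation}\label{e:sq}
\varphi_{j+1}(2B)b=2^{-j-1}\Bigl(e^B\varphi_{j+1}(B)b+\sum_{k=0}^j\frac{\varphi_{k+1}(B)b}{(j-k)!}\Bigr).
\end{equation}
The shared-node version of Algorithm \ref{a:rule} can be used in the same way, because $2^{-l}A\in\cA(2^{-l}\sigma,2^{-l}r)$. Its bound carries over to the final result.

\begin{proposition}
Let $A\in\cA(\sigma,r)$, and let $L\ge1$ be as in Theorem \ref{t:main}(ii) for the parameters $2^{-l}\sigma$ and $2^{-l}r$. After $l$ steps of \eqref{e:sq}, the error in $\varphi_{j+1}(A)b$ is at most
\[
\frac{2\,\varphi_1(r-\sigma)}{j!\,(\sinh L-1)}\,\nrm b,\qquad j=0,\dots,p .
\]
In particular, squaring does not enlarge the bound when $\sigma=r$.
\end{proposition}

\begin{proof}
Suppose that the errors in $\varphi_{j+1}(B)b$ are at most $\delta/j!$ for $j\le p$. After one step they are at most $2^{-j-1}(\nrm{e^B}+2^j)\,\delta/j!\le\frac12(1+\nrm{e^B})\,\delta/j!$. Put $\gamma=r-\sigma\ge0$. The product of the $l$ factors is at most $\prod_{k=1}^l\frac12(1+e^{2^{-k}\gamma})=\varphi_1(\gamma)/\varphi_1(2^{-l}\gamma)\le\varphi_1(\gamma)$.
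\end{proof}

\section{Numerical example}\label{s:num}

We evaluate the bounds for the smallest three-dimensional heat equation matrix in \cite[Section 4.1]{CM}. It has norm $384$ and diagonal entries $-192$, so it belongs to both $\cA(0,384)$ and $\cA(192,192)$. Table \ref{tab} lists numbers of nodes that guarantee an error below $10^{-14}\nrm b$ for $\varphi_1$ without scaling. They are obtained from the formulas above and do not come from a run of the algorithm.

\begin{table}[h!]
\centering
\begin{tabular}{|l|l|c|c|}\hline
Class&Rule and bound&$\eta$&$N$\\\hline
$\cA(0,384)$&Gauss--Legendre, bound \eqref{e:CM} of \cite{CM}&1.6&225\\
$\cA(0,384)$&Algorithm \ref{a:rule}, Theorem \ref{t:main}(i)&1.0&143\\
$\cA(192,192)$&Gauss--Legendre, Proposition \ref{p:gauss}&0.57&58\\
$\cA(192,192)$&Algorithm \ref{a:rule}, Theorem \ref{t:main}(i)&0.8&40\\\hline
\end{tabular}
\caption{Sufficient numbers of nodes for the tolerance $10^{-14}$.}\label{tab}
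\end{table}

Truncating the sum in \eqref{e:Phi} can only increase $\Lambda$, so the entries are easy to certify. Four terms give $\Lambda(1)<252$ in the second row and $\Lambda(0.8)<30$ in the fourth. In both rows $L>34$, and the error is below $7\cdot10^{-15}\nrm b$.

\section{Conclusions}\label{s:conc}

On the ball $\nrm{A+\sigma I}\le r$ with $r\ge1$, the best $N$-point quadrature for a given $\varphi$-function has error $e^{-\Phi(N)}$ up to a factor polynomial in $N$ and $r$, once $\Phi(N)\ge2$. A rule with positive weights attains this exponent. It improves on the bound of Croci and Mu\~noz-Matute under their own hypothesis, and no further change of nodes or weights can improve the exponent.

Some questions remain. We have not optimized the polynomial factor in \eqref{e:lower}. The lower bounds concern sums of the form \eqref{e:rule} whose nodes and weights depend only on the class, so they do not determine the least total cost of methods that also use squaring. Finally, the analysis assumes exact arithmetic, and a floating-point implementation of Algorithm \ref{a:rule} has yet to be studied.

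\end{document}
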